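# Adaptive Wavelet Methods for Saddle Point Problems of Differential Type — Optimal Rates Beyond the Compressibility Range

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adaptive wavelet schemes for saddle point problems are known to realize the rate $N^{-s}$ of best $N$-term approximation in linear complexity when $s$ is below the compressibility index $s^*$ of the system matrix. We remove this restriction for differential operators and for local, refinable wavelet bases with finitely many local patterns, such as composite spline bases. For patchwise polynomial coefficients one scheme realizes every rate $s>0$. For patchwise $C^\rho$ coefficients in $d$ dimensions it realizes every $s\le\rho/d$. The benchmark is unconstrained best $N$-term approximation in the given basis, and no vanishing moments or additional smoothness of the wavelets are required. The scheme works in a lifted basis with the same approximation classes, and the usual assumption of presorted data coefficients is made for that basis. Two negative results complement this. For general compressible matrices, a uniform linear bound fails for every $s>s^*$. For the Stokes problem with $L_2$-stable velocity wavelets, a pressure wavelet that jumps across a flat face forces $s^*\le 1/(2(d-1))$, whatever the order of the basis.

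**Key Words:** Saddle point problems, Stokes problem, best $N$-term approximation, compressibility, lifting, optimal complexity.

## 1. Introduction

The starting point of this paper is a theorem of Dahlke, Dahmen and Urban [7, Theorem 4.8] on well-posed saddle point problems, written as infinite systems $\mathbf L\mathbf U=\mathbf F$ in wavelet coordinates. If the best $N$-term approximations of $\mathbf U$ converge like $N^{-s}$, their adaptive Uzawa scheme reaches accuracy $\varepsilon$ with $O(\varepsilon^{-1/s})$ coefficients and operations. It is assumed that the data coefficients are available in sorted form, that matrix entries have unit cost, and that
$$s<s^*,$$
where $s^*$ is the compressibility index of the matrices involved. Our aim is to remove the last condition.

The same condition occurs in the schemes of Cohen, Dahmen and DeVore [5, 6] and in the scheme without coarsening of [13]. Later work has addressed it in three ways.

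First, $s^*$ can be increased by choosing better wavelets. Stevenson [18] showed that sufficiently smooth spline wavelets with enough vanishing moments give an index above the rate expected for smooth solutions. See [14] for quadrature and [15] for wavelets with patchwise cancellation properties. These bounds on $s^*$ are finite and depend on the basis.

Second, Dijkema and Stevenson [11] and Chegini and Stevenson [4] constructed special tensor product bases on boxes in which second order operators with constant coefficients are exactly sparse.

Third, Stevenson [19] and Rekatsinas and Stevenson [17] avoid matrix compression by means of piecewise polynomial wavelets, first order least squares formulations and tree approximation. Their theory includes the Stokes problem. Its benchmark, like that of the finite element results [10, 12, 16], is approximation under a tree constraint, which gives strictly smaller classes. For instance, a sequence with one entry $n^{-s-1/2}$ on each level $2^n$ has $N$-term rate $s$ but no algebraic tree rate.

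We keep the unconstrained benchmark of [7] and the basis that the user has chosen. The operator is assumed to be a differential operator, and the basis to be local, refinable and of finitely many local types. We prove that the work is $O(\varepsilon^{-1/s})$

- for **every** $s>0$, if the coefficients are polynomials in patch coordinates;
- for every $s\le\rho/d$, if they are patchwise $C^\rho$.

Only point values of the coefficients are used. The data are assumed to be presorted as in [7], but with respect to a locally modified basis; Remark 5.2 gives alternatives. Both rates follow from a work bound that holds for each individual solution, without reference to an approximation class.

The gain is substantial for the example treated in [7]. We show that a pressure basis with a jump across a patch interface limits $s^*$ to $1/2$ in two dimensions and to $1/4$ in three. This holds for every spline order $m$, whereas smooth solutions have the rate $(m-1)/d$.

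The idea is as follows. Below a given mesh cell, the coefficients produced by applying the operator to coarser wavelets range over a finite dimensional space. A fixed number of generations therefore determines all later ones. Subtracting the resulting prediction from each wavelet makes the matrix exactly sparse. The prediction is so small that the change of basis preserves the Riesz property and all $N$-term approximation classes.

This change of basis is a lifting in the sense of [3, 20]. The fact that a few generations capture most of a piecewise polynomial residual is used in [17, 19], and local wavelets that decouple scales appear in [4, 9, 11]. What seems to be new is exact sparsity for any given basis of the above kind, together with the preservation of its approximation classes. The outer iteration with coarsening is that of [6].

Section 2 fixes the setting, and Section 3 constructs the lifted basis. Section 4 describes the scheme. Section 5 contains the main theorem and a lower bound for general compressible matrices. The Stokes problem is treated in Section 6. The results are asymptotic: the constants may be large, and we report no experiments.

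## 2. Saddle Point Problems

### 2.1. The Setting

Let $\square=(0,1)^d$. Let $\Omega\subset\mathbb R^d$ be a bounded Lipschitz domain, partitioned into finitely many patches. Each patch is the image of $\square$ under a smooth diffeomorphism of the closed cube. We denote by $\mathcal Q_j$ the set of images of the dyadic subcubes of side $2^{-j}$. Each cell $R\in\mathcal Q_j$ inherits a parametrization $\kappa_R:\square\to R$. Its children are parametrized by $\kappa_R\circ\theta_e$, where
$$\theta_e(x)=(x+e)/2,\qquad e\in\{0,1\}^d.$$

We seek $U=(u,p)\in H:=X\times M$ such that
$$\mathcal L(U,V):=a(u,v)+b(v,p)+b(u,q)=F(V),\qquad V=(v,q)\in H. \tag{2.1.1}$$
As in [7], $a$ and $b$ are bounded, $a$ is elliptic on the kernel of the constraint, and $b$ satisfies the inf-sup condition. We use only the consequence that $\mathcal L$ induces an isomorphism $H\to H'$.

The problem is assumed to be of *differential type*. This means that $H$ is a finite product of closed subspaces $H_i\subset H^{t_i}(\Omega)$, $t_i\in\mathbb N_0$, and that
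$$\mathcal L(U,V)=\sum_{R\in\mathcal Q_0}\sum_{i,i'}\sum_{|\alpha|\le t_i,\ |\beta|\le t_{i'}}\int_\square c_{R,i,i',\alpha,\beta}\;\partial^\alpha(U_i\circ\kappa_R)\,\partial^\beta(V_{i'}\circ\kappa_R). \tag{2.1.2}$$
We fix $r\in\mathbb N_0$ and distinguish two cases.

**(P)** The coefficients in (2.1.2) are polynomials of degree at most $r$. We put $\bar s=\infty$ and $1/\bar s=0$.

**(H)** The coefficients belong to the Hölder space $C^\rho(\overline\square)$, where $0<\rho\le r+1$. We put $\bar s=\rho/d$.

In case (H), define $\mathcal L_\ell$ by replacing each coefficient, on each dyadic cube of side $2^{-\ell}$, by its interpolant of degree $r$ at a scaled copy of a fixed unisolvent set. Then
$$|(\mathcal L-\mathcal L_\ell)(U,V)|\lesssim 2^{-\rho\ell}\|U\|_H\|V\|_H. \tag{2.1.3}$$
In case (P), put $\mathcal L_\ell=\mathcal L$.

### 2.2. Wavelet Coordinates

Let $\{\psi_\lambda:\lambda\in\mathcal J_i\}$ be a Riesz basis of $H_i$, with the diagonal scaling absorbed into the wavelets. Together these form a Riesz basis $\Psi$ of $H$, indexed by the disjoint union $\mathcal J$ of the $\mathcal J_i$. Each index $\lambda$ has a level $|\lambda|\in\mathbb N_0$ and is attached to a cell $Q_\lambda\in\mathcal Q_{|\lambda|}$.

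For a fixed component $i$ and $Q\in\mathcal Q_j$, put
$$\mathcal T_Q=\{\mu\in\mathcal J_i:\ |\mu|\ge j,\ Q_\mu\subset Q\}.$$
Let $\omega_Q$ be the set of cells $R\in\mathcal Q_j$ on which some $\psi_\mu$, $\mu\in\mathcal T_Q$, is not identically zero. We require three properties.

**(W1) Locality.** Boundedly many indices are attached to each cell, and $\operatorname{supp}\psi_\lambda$ lies within distance $C2^{-|\lambda|}$ of $Q_\lambda$.

**(W2) Refinability.** There are finite dimensional spaces $\mathcal P_i\subset H^{t_i}(\square)$, invariant under $\pi\mapsto\pi\circ\theta_e$ for all $e$, such that $\psi_\lambda\circ\kappa_R\in\mathcal P_i$ for $\lambda\in\mathcal J_i$ and $R\in\mathcal Q_{|\lambda|}$.

**(W3) Finitely many types.** For each $i$, the cells of all levels fall into finitely many types. Here $Q\in\mathcal Q_j$ and $Q'\in\mathcal Q_{j'}$ have the same type if there are a number $\gamma\ne0$ and bijections $\mathcal T_Q\ni\mu\mapsto\mu'\in\mathcal T_{Q'}$ and $\omega_Q\ni R\mapsto R'\in\omega_{Q'}$ such that
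$$|\mu'|-j'=|\mu|-j,\qquad \psi_{\mu'}\circ\kappa_{R'}=\gamma\,\psi_\mu\circ\kappa_R\qquad\text{for all }\mu,\ R. \tag{2.2.1}$$

Condition (W3) expresses that the basis is generated by finitely many level independent masks; see Section 6.2. The functions in $\mathcal P_i$ need not be piecewise polynomials.

We use the following cost model.

*Assumption A. Arithmetic operations, comparisons, point evaluations of the coefficients and index operations have unit cost. Index operations comprise access to a vector entry, and finding an ancestor, the children, the nearby cells, the attached indices and the type of a cell, with the correspondence (2.2.1). The coordinates of $\psi_\lambda\circ\kappa_R$ in a fixed basis of $\mathcal P_i$ are available at unit cost.*

Finitely many numbers that depend neither on $F$ nor on the target accuracy are regarded as precomputed. These include the refinement matrices of the $\mathcal P_i$. They also include the integrals over $\square$ of a monomial of degree at most $r$ times one or two of the derivatives $\partial^\alpha\pi$, where $\pi$ is a basis function of some $\mathcal P_i$ and $|\alpha|\le t_i$.

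### 2.3. Well-Posedness and Approximation in $\ell_2$

Put $\mathbf L=(\mathcal L(\psi_\lambda,\psi_\mu))_{\mu,\lambda}$ and $\mathbf F=(F(\psi_\mu))_\mu$. Then $\mathbf L$ is an isomorphism of $\ell_2(\mathcal J)$, and the coefficient vector $\mathbf U=(\mathbf u,\mathbf p)$ of $U$ solves $\mathbf L\mathbf U=\mathbf F$. Unmarked norms are $\ell_2$ norms or the associated operator norms.

We measure approximability by
$$N(\mathbf v,\eta)=\min\{\#\operatorname{supp}\mathbf w:\|\mathbf v-\mathbf w\|\le\eta\},\qquad |\mathbf v|_s=\sup_{\eta>0}\eta\,N(\mathbf v,\eta)^s.$$
The class $\mathcal A^s=\{\mathbf v:|\mathbf v|_s<\infty\}$ consists of the sequences whose best $N$-term error is $O(N^{-s})$. It is the space $\ell^w_\tau$, $1/\tau=s+1/2$, of [7].

A matrix $\mathbf L$ is *$s^*$-compressible* if, for each $s<s^*$, there are matrices $\mathbf L^{(j)}$ with $O(2^j)$ nonzero entries per row and column and $\|\mathbf L-\mathbf L^{(j)}\|\lesssim2^{-js}$. Each of its columns then lies in $\mathcal A^s$ for all $s<s^*$. We make no compressibility assumption on $\mathbf L$.

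## 3. A Lifted Basis

### 3.1. Coarse Functionals

Let $\mathcal D\subset L_2(\square)$ be spanned by the monomials $x^\nu$, $|\nu|\le r$, and their products with the functions $\partial^\alpha\pi$, where $\pi\in\mathcal P_i$ and $|\alpha|\le t_i$. This space is finite dimensional. It is invariant under composition with each $\theta_e$, because $(\partial^\alpha\pi)\circ\theta_e=2^{|\alpha|}\partial^\alpha(\pi\circ\theta_e)$.

Let $W_j\subset H'$ be the finite dimensional space of functionals
$$w(V)=\sum_{R\in\mathcal Q_j}\sum_i\sum_{|\beta|\le t_i}\int_\square\chi_{R,i,\beta}\,\partial^\beta(V_i\circ\kappa_R),\qquad\chi_{R,i,\beta}\in\mathcal D. \tag{3.1.1}$$
The change of variables
$$\int_\square\chi\,\partial^\beta(V_i\circ\kappa_R)=2^{|\beta|-d}\sum_e\int_\square(\chi\circ\theta_e)\,\partial^\beta(V_i\circ\kappa_R\circ\theta_e)$$
shows that $W_j\subset W_{j+1}$. Put $S_j=\operatorname{span}\{\psi_\lambda:|\lambda|\le j\}$. Applying the same change of variables to (2.1.2) and using (W2), we obtain
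$$\mathcal L_\ell(V,\cdot),\ \mathcal L_\ell(\cdot,V)\in W_{\max\{j,\ell\}},\qquad V\in S_j. \tag{3.1.2}$$

**Lemma 3.1.** *There is an integer $k\ge1$ such that, for all components, all $j\ge0$, all $Q\in\mathcal Q_j$ and all $w\in W_j$,*
$$\sum_{\mu\in\mathcal T_Q,\ |\mu|\ge j+k}w(\psi_\mu)^2\le\frac1{16}\sum_{\mu\in\mathcal T_Q,\ |\mu|<j+k}w(\psi_\mu)^2. \tag{3.1.3}$$

**Proof:** Since $\Psi$ is a Riesz basis and $W_j\subset H'$, the set
$$E_Q=\{(w(\psi_\mu))_{\mu\in\mathcal T_Q}:w\in W_j\}$$
is a finite dimensional subspace of $\ell_2(\mathcal T_Q)$. The restrictions to levels at least $j+k$ tend to zero pointwise as $k\to\infty$, and hence uniformly on the unit sphere of $E_Q$. For all large $k$ they therefore carry at most $1/17$ of the squared norm. This is (3.1.3) for the cell $Q$.

Let $Q'\in\mathcal Q_{j'}$ have the same type as $Q$. Given $w\in W_j$, define $w'\in W_{j'}$ by the densities $\gamma^{-1}\chi_{R,i,\beta}$ on the cells $R'\in\omega_{Q'}$ and by zero elsewhere. By (2.2.1), $w'(\psi_{\mu'})=w(\psi_\mu)$ for $\mu\in\mathcal T_Q$. The roles of $Q$ and $Q'$ can be exchanged. Thus $\mu\mapsto\mu'$ identifies $E_Q$ with $E_{Q'}$ and preserves relative levels. The admissible values of $k$ depend only on the type, and (W3) finishes the proof. ∎

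### 3.2. The Construction

We treat each component separately. For $j\in\{0,k,2k,\dots\}$ and $Q\in\mathcal Q_j$, put
$$I_Q=\{\mu\in\mathcal T_Q:|\mu|<j+k\},\qquad I_Q^+=\{\mu\in\mathcal T_Q:j+k\le|\mu|<j+2k\}.$$
The blocks $I_Q$ partition the index set. By (W1), $\#I_Q\le C_I$ for some constant $C_I$. The sets $I_Q^+$ partition the indices of level at least $k$, and $I_Q^+$ is the union of the $2^{dk}$ blocks $I_{Q'}$ with $Q'\in\mathcal Q_{j+k}$, $Q'\subset Q$.

By Lemma 3.1, the rule
$$\mathbf y|_{I_Q}\longmapsto\mathbf y|_{I_Q^+},\qquad\mathbf y\in E_Q, \tag{3.2.1}$$
is a well defined linear map of norm at most $1/4$. Extend it by zero on the orthogonal complement of its domain to a map $\boldsymbol\Pi_Q:\ell_2(I_Q)\to\ell_2(I_Q^+)$.

Let $\boldsymbol\Pi$ be the matrix on $\ell_2(\mathcal J)$ formed by all these blocks, and put $\mathbf T=\boldsymbol\Pi^T$. The domains of the blocks are mutually orthogonal, and so are their ranges. Hence
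$$\|\boldsymbol\Pi\|=\|\mathbf T\|\le\tfrac14. \tag{3.2.2}$$
Both matrices have boundedly many nonzero entries per row and column. The *lifted basis* $\Phi$ consists of the functions
$$\phi_\mu=\psi_\mu-\sum_\nu\boldsymbol\Pi_{\mu\nu}\psi_\nu,\qquad\mu\in\mathcal J. \tag{3.2.3}$$

**Remark 3.2.** The block $\boldsymbol\Pi_Q$ depends only on the type of $Q$, so only finitely many finite matrices have to be precomputed. The construction uses only the bound $1/4$ for the map (3.2.1). A suitable $k$ can therefore be found by testing $k=1,2,\dots$, each test being a finite problem of linear algebra.

**Theorem 3.3.** *The family $\Phi$ is a Riesz basis of $H$ that satisfies (W1) and (W2), and $\operatorname{span}\{\phi_\mu:|\mu|\le j\}=S_j$. Moreover:*

*(i) If $w\in W_j$ and $|\mu|\ge j+2k$, then $w(\phi_\mu)=0$.*

*(ii) Let $\mathbf v$ and $\mathbf z$ be the coefficients of the same element of $H$ with respect to $\Psi$ and $\Phi$. Then $\mathbf v=(\mathbf{id}-\mathbf T)\mathbf z$, and for all $\eta>0$,*
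$$N(\mathbf v,\tfrac54\eta)\le(1+C_I)N(\mathbf z,\eta),\qquad N(\mathbf z,2\eta)\le C_I\sum_{n\ge0}N(\mathbf v,2^n\eta). \tag{3.2.4}$$
*In particular, $|\mathbf v|_s\sim|\mathbf z|_s$ for every $s>0$.*

**Proof:** By (3.2.3), the synthesis operator of $\Phi$ is that of $\Psi$ composed with $\mathbf{id}-\mathbf T$. The latter is an isomorphism by (3.2.2). This gives the Riesz property and the relation between $\mathbf v$ and $\mathbf z$.

For $\mu\in I_Q^+$, the difference $\phi_\mu-\psi_\mu$ involves only wavelets indexed by $I_Q$. Their levels lie strictly between $|\mu|-2k$ and $|\mu|$. This gives (W1), (W2) and the statement on the spans.

For (i), let $Q\in\mathcal Q_{j'}$ be the cell with $\mu\in I_Q^+$. Then $j'>|\mu|-2k\ge j$, so $w\in W_{j'}$. Thus $\mathbf y=(w(\psi_\nu))_{\nu\in\mathcal T_Q}$ belongs to $E_Q$, and (3.2.1) yields
$$w(\phi_\mu)=y_\mu-\big(\boldsymbol\Pi_Q\,\mathbf y|_{I_Q}\big)_\mu=0.$$

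For (ii), note that $\mathbf T$ maps a vector supported in a block $I_{Q'}$ to a vector supported in the single block $I_Q$, where $Q$ is the ancestor of $Q'$ that lies $k$ levels higher. It maps the vector to zero if $Q'\in\mathcal Q_0$. Each column of each power of $\mathbf T$ is therefore supported in one block, and
$$\#\operatorname{supp}\mathbf T^n\mathbf w\le C_I\,\#\operatorname{supp}\mathbf w\qquad\text{for all }n\ge0. \tag{3.2.5}$$
The case $n=1$, together with (3.2.2), gives the first inequality in (3.2.4).

For the second, choose $\mathbf v_n$ with $N(\mathbf v,2^n\eta)$ nonzero entries and $\|\mathbf v-\mathbf v_n\|\le2^n\eta$. Only finitely many $\mathbf v_n$ are nonzero. Since $\mathbf z=\sum_n\mathbf T^n\mathbf v$,
$$\Big\|\mathbf z-\sum_{n\ge0}\mathbf T^n\mathbf v_n\Big\|\le\sum_{n\ge0}4^{-n}2^n\eta=2\eta.$$
Now apply (3.2.5). The last assertion follows from $N(\mathbf v,\eta)\le(|\mathbf v|_s/\eta)^{1/s}$ by summing a geometric series. ∎

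### 3.3. The Operator in Lifted Coordinates

With respect to $\Phi$, problem (2.1.1) reads
$$\mathbf K\mathbf Z=\mathbf G,\qquad\mathbf K=(\mathbf{id}-\boldsymbol\Pi)\mathbf L(\mathbf{id}-\mathbf T),\quad\mathbf G=(\mathbf{id}-\boldsymbol\Pi)\mathbf F, \tag{3.3.1}$$
and $\mathbf U=(\mathbf{id}-\mathbf T)\mathbf Z$. The lifting acts componentwise, so the saddle point structure is retained.

Let $\mathbf K_\ell$ be the matrix of $\mathcal L_\ell$ with respect to $\Phi$. In case (P) it equals $\mathbf K$. In case (H), (2.1.3) gives
$$\|\mathbf K-\mathbf K_\ell\|\le C_\rho2^{-\rho\ell}. \tag{3.3.2}$$

**Proposition 3.4.** *In case (P), $\mathbf K$ has boundedly many nonzero entries per row and column. In both cases, for finitely supported $\mathbf z$, the vectors $\mathbf K_\ell\mathbf z$ and $\mathbf K_\ell^T\mathbf z$ can be computed exactly in*
$$O\big(\#\operatorname{supp}\mathbf z+2^{d\ell}\big)$$
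*operations. Their support sizes obey the same bound.*

**Proof:** By (3.1.2) and Theorem 3.3(i),
$$(\mathbf K_\ell)_{\mu\lambda}=0\quad\text{if}\quad\max\{|\lambda|,|\mu|\}\ge\max\big\{\min\{|\lambda|,|\mu|\},\ell\big\}+2k. \tag{3.3.3}$$
An entry also vanishes when the two supports do not overlap. By (W1), each $\phi_\lambda$ overlaps boundedly many $\phi_\mu$ whose level differs from $|\lambda|$ by less than $2k$. Taking $\ell=0$ proves the first assertion.

Put $J=\ell+2k$, and split $\mathbf K_\ell$ into the section with $|\lambda|,|\mu|<J$ and the remainder. By (3.3.3), the two levels of a nonzero entry of the remainder exceed $\ell$ and differ by less than $2k$. There are boundedly many such entries per row and column. Each is a sum of integrals over boundedly many cells on which the coefficients of $\mathcal L_\ell$ are polynomials, so it is obtained at unit cost from the precomputed tables. The remainder and its transpose can thus be applied in $O(\#\operatorname{supp}\mathbf z)$ operations.

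To apply the section, represent $V\in S_j$ by the $O(2^{dj})$ coordinates of the functions $V_i\circ\kappa_R\in\mathcal P_i$, $R\in\mathcal Q_j$. Refining this representation by one level and adding the terms $z_\lambda\phi_\lambda$ of the new level is a sparse linear operation of cost $O(2^{dj})$.

Let $\mathbf S$ map $(z_\lambda)_{|\lambda|<J}$ to the representation of $\sum z_\lambda\phi_\lambda$ on level $J$. Then $\mathbf S$ can be applied in $O(2^{dJ})$ operations. The same holds for $\mathbf S^T$, by taking the transposed steps in reverse order. The section equals $\mathbf S^T\mathbf M\mathbf S$, where $\mathbf M$ is block diagonal with one element matrix of $\mathcal L_\ell$ for each cell of $\mathcal Q_J$. Since $2^{dJ}\lesssim2^{d\ell}$, the claim follows. ∎

## 4. An Adaptive Strategy

### 4.1. The Adaptive Scheme

As in [6, 7], the scheme is given bounds for the problem constants. These are $C_\rho$ in case (H), numbers $0<c_K\le C_K$ with
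$$c_K\|\mathbf z\|\le\|\mathbf K\mathbf z\|\le C_K\|\mathbf z\|,$$
and a number $\delta_0\ge\|\mathbf Z\|$, for instance $c_K^{-1}$ times a bound for $\|\mathbf G\|$. It is given no information on the approximability of the solution.

In case (P), put $\ell(\eta)=0$. In case (H), let $\ell(\eta)$ be the least $\ell\ge0$ with $C_\rho2^{-\rho\ell}\le\eta$. In both cases
$$\|\mathbf K-\mathbf K_{\ell(\eta)}\|\le\eta,\qquad2^{d\ell(\eta)}\lesssim1+\eta^{-1/\bar s}. \tag{4.1.1}$$

We need two basic routines.

**RHS** $[\eta]\to\mathbf G_\eta$ returns a finitely supported vector with $\|\mathbf G-\mathbf G_\eta\|\le\eta$. We write $D(\eta)$ for its cost, including the length of its output.

**COARSE** $[\eta,\mathbf v]\to\bar{\mathbf v}$ discards as many of the smallest entries of the finitely supported vector $\mathbf v$ as is compatible with $\|\mathbf v-\bar{\mathbf v}\|\le\eta$.

The second routine has linear cost and needs no sorting. Split the entries at the median modulus, which takes linear time [1]. If the smaller half fits into the remaining error budget, discard it and continue with the larger half. Otherwise keep the larger half and continue with the smaller one.

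The output has $N(\mathbf v,\eta)$ nonzero entries, so the triangle inequality gives
$$\|\mathbf x-\mathbf v\|\le\eta'<\eta\quad\Longrightarrow\quad\#\operatorname{supp}\bar{\mathbf v}\le N(\mathbf x,\eta-\eta'). \tag{4.1.2}$$

Fix an integer $m_0$ with $\big(1-c_K^2/(16C_K^2)\big)^{m_0}\le1/17$.

**ADV** $[\bar{\mathbf Z},\delta]\to\tilde{\mathbf Z}$

1. Set $\tilde{\mathbf K}=\mathbf K_{\ell(c_K\delta/(64\delta_0))}$ and $\tilde{\mathbf G}=\mathbf{RHS}\,[c_K\delta/64]$.
2. Starting from $\mathbf V=\bar{\mathbf Z}$, repeat $m_0$ times
$$\mathbf V\leftarrow\mathbf V+(2C_K)^{-2}\tilde{\mathbf K}^T(\tilde{\mathbf G}-\tilde{\mathbf K}\mathbf V).$$
3. Set $\tilde{\mathbf Z}=\mathbf{COARSE}\,[3\delta/8,\mathbf V]$.

**SOLVE** $[\varepsilon]\to(\mathbf u(\varepsilon),\mathbf p(\varepsilon))$

1. Set $\mathbf Z_0=\mathbf 0$ and $\delta_n=2^{-n}\delta_0$. Let $n_*$ be the least $n\ge0$ with $\delta_n\le\varepsilon/5$.
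2. For $0\le n<n_*$, compute $\mathbf Z_{n+1}=\mathbf{ADV}\,[\mathbf Z_n,\delta_n]$.
3. Compute $(\mathbf v,\mathbf q)=(\mathbf{id}-\mathbf T)\mathbf Z_{n_*}$. Return $\mathbf u(\varepsilon)=\mathbf{COARSE}\,[3\varepsilon/4,\mathbf v]$ and $\mathbf p(\varepsilon)=\mathbf{COARSE}\,[3\varepsilon/4,\mathbf q]$.

The output refers to the original basis $\Psi$. No Galerkin system is solved, so no discrete inf-sup condition is needed.

### 4.2. Convergence

**Proposition 4.1.** *The iterates satisfy*
$$\|\mathbf Z-\mathbf Z_n\|\le\delta_n,\qquad\#\operatorname{supp}\mathbf Z_n\le N(\mathbf Z,\delta_n/2). \tag{4.2.1}$$
*The output satisfies*
$$\begin{aligned}\|\mathbf u-\mathbf u(\varepsilon)\|&\le\varepsilon,&\qquad\#\operatorname{supp}\mathbf u(\varepsilon)&\le N(\mathbf u,\varepsilon/2),\\ \|\mathbf p-\mathbf p(\varepsilon)\|&\le\varepsilon,&\#\operatorname{supp}\mathbf p(\varepsilon)&\le N(\mathbf p,\varepsilon/2).\end{aligned} \tag{4.2.2}$$

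**Proof:** The case $n=0$ is clear. Consider a call of **ADV** with $\|\mathbf Z-\bar{\mathbf Z}\|\le\delta\le\delta_0$. Since $\|\mathbf K-\tilde{\mathbf K}\|\le c_K/64$, the matrix $\tilde{\mathbf K}$ is invertible, with $\|\tilde{\mathbf K}^{-1}\|\le2/c_K$ and $\|\tilde{\mathbf K}\|\le2C_K$. For $\mathbf Y=\tilde{\mathbf K}^{-1}\tilde{\mathbf G}$ we get
$$\|\mathbf Y-\mathbf Z\|\le\frac2{c_K}\Big(\|\tilde{\mathbf G}-\mathbf G\|+\|\mathbf K-\tilde{\mathbf K}\|\,\delta_0\Big)\le\frac\delta{16}.$$

Each update in step 2 multiplies $\mathbf V-\mathbf Y$ by $\mathbf{id}-(2C_K)^{-2}\tilde{\mathbf K}^T\tilde{\mathbf K}$, whose norm is at most $1-c_K^2/(16C_K^2)$. Initially $\|\mathbf V-\mathbf Y\|\le17\delta/16$. After $m_0$ updates we therefore have $\|\mathbf V-\mathbf Y\|\le\delta/16$ and $\|\mathbf V-\mathbf Z\|\le\delta/8$.

It follows that $\|\mathbf Z-\tilde{\mathbf Z}\|\le\delta/2$, and (4.1.2) gives $\#\operatorname{supp}\tilde{\mathbf Z}\le N(\mathbf Z,\delta/4)$. This proves (4.2.1) by induction.

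Finally, $\|\mathbf U-(\mathbf v,\mathbf q)\|\le\frac54\delta_{n_*}\le\varepsilon/4$. Together with (4.1.2), this yields (4.2.2). ∎

## 5. Complexity Analysis

### 5.1. The Main Result

In [5, 7], sufficiently many data coefficients are computed and ordered in a preprocessing step whose cost is not counted. We adopt this convention for the coefficients $\mathbf G=(F(\phi_\mu))_\mu$, which arise from $\mathbf F$ by one sparse multiplication. The routine **RHS** then reads off a leading part of the ordered array.

*Assumption f. For the tolerances requested by the scheme, $D(\eta)\lesssim1+N(\mathbf G,\eta/2)$.*

**Theorem 5.1.** *Let (2.1.1) be a well-posed problem of differential type with coefficients as in (P) or (H). Let $\Psi$ satisfy (W1)–(W3), and let Assumptions A and f hold. For every $F\in H'$ and $0<\varepsilon\le\delta_0$, the output of* **SOLVE** *satisfies (4.2.2), and the number of operations obeys*
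$$\operatorname{Work}(\varepsilon)\lesssim\sum_{n\ge0}(n+1)\,N(\mathbf U,c\,2^n\varepsilon)+\begin{cases}1+\log(\delta_0/\varepsilon)&\text{in case (P)},\\(\delta_0/\varepsilon)^{d/\rho}&\text{in case (H)}.\end{cases} \tag{5.1.1}$$
*Here $c>0$ and the implied constant depend only on the basis, the form, $r$, the bounds $c_K,C_K,C_\rho$, and the constants in Assumptions A and f.*

*In particular, let $\mathbf U\in\mathcal A^s$, where $s>0$ is arbitrary in case (P) and $0<s\le\rho/d$ in case (H). Then, with constants that also depend on $s$,*
$$\operatorname{Work}(\varepsilon)\lesssim\big(|\mathbf U|_s+\delta_0\big)^{1/s}\varepsilon^{-1/s}, \tag{5.1.2}$$
*and the functions $u(\varepsilon)$, $p(\varepsilon)$ represented by the output satisfy*
$$\|u-u(\varepsilon)\|_X\lesssim|\mathbf u|_s\big(1+\#\operatorname{supp}\mathbf u(\varepsilon)\big)^{-s},\qquad\|p-p(\varepsilon)\|_M\lesssim|\mathbf p|_s\big(1+\#\operatorname{supp}\mathbf p(\varepsilon)\big)^{-s}. \tag{5.1.3}$$

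**Proof:** The call $\mathbf{ADV}\,[\mathbf Z_n,\delta_n]$ involves one call of **RHS**, $2m_0$ matrix-vector products and one coarsening. By Proposition 3.4, (4.1.1) and (4.2.1), its cost is at most a constant times
$$N(\mathbf Z,\delta_n/2)+D(c_K\delta_n/64)+2^{n/\bar s}. \tag{5.1.4}$$

We next bound the data term by the approximability of the solution. Put $c_1=c_K/(512C_K)$. Choose $\mathbf V$ with $N(\mathbf Z,c_1\delta_n)$ nonzero entries and $\|\mathbf Z-\mathbf V\|\le c_1\delta_n$, and let $\mathbf K'=\mathbf K_{\ell(c_K2^{-n}/256)}$. Then
$$\|\mathbf G-\mathbf K'\mathbf V\|\le\|\mathbf K-\mathbf K'\|\,\delta_0+2C_Kc_1\delta_n\le c_K\delta_n/128.$$
Proposition 3.4 bounds the support of $\mathbf K'\mathbf V$. By Assumption f,
$$D(c_K\delta_n/64)\lesssim N(\mathbf Z,c_1\delta_n)+2^{n/\bar s}.$$

The last step of **SOLVE** costs $O(1+\#\operatorname{supp}\mathbf Z_{n_*})$. Since $c_1\le1/2$, we arrive at
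$$\operatorname{Work}(\varepsilon)\lesssim\sum_{n=0}^{n_*}\Big(N(\mathbf Z,c_1\delta_n)+2^{n/\bar s}\Big).$$
The minimality of $n_*$ gives $\delta_{n_*}>\varepsilon/10$, that is, $2^{n_*}<10\delta_0/\varepsilon$. The terms $2^{n/\bar s}$ therefore sum to at most a constant times the last term of (5.1.1).

With $c=c_1/20$, the second inequality in (3.2.4) gives
$$N(\mathbf Z,c_1\delta_n)\le C_I\sum_{l\ge0}N\big(\mathbf U,c\,2^{l+n_*-n}\varepsilon\big).$$
A given exponent $h=l+n_*-n$ arises from at most $h+1$ pairs $(l,n)$. This proves (5.1.1).

Now let $\mathbf U\in\mathcal A^s$. The sum in (5.1.1) is at most
$$\Big(\frac{|\mathbf U|_s}{c\varepsilon}\Big)^{1/s}\sum_{n\ge0}(n+1)2^{-n/s},$$
and the remaining term is $O((\delta_0/\varepsilon)^{1/s})$ in the stated range of $s$. This proves (5.1.2).

If $\mathbf u(\varepsilon)\ne\mathbf 0$, then (4.2.2) gives $\varepsilon\le2|\mathbf u|_s(\#\operatorname{supp}\mathbf u(\varepsilon))^{-s}$. If $\mathbf u(\varepsilon)=\mathbf 0$, we use $\|\mathbf u\|\le|\mathbf u|_s$. The same applies to $\mathbf p$, and (5.1.3) follows from the Riesz property. ∎

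**Remark 5.2 (other ways of supplying the data).** By (5.1.4), the bound $\operatorname{Work}(\varepsilon)=O(\varepsilon^{-1/s})$ holds, for $\mathbf U\in\mathcal A^s$ and the same range of $s$, with any routine **RHS** that satisfies $D(\eta)=O(1+\eta^{-1/s})$. There are two natural instances.

(a) Suppose that only $\mathbf F$ is available in ordered form. Approximate it within $\eta/2$ and multiply by $\mathbf{id}-\boldsymbol\Pi$. This gives $D(\eta)\lesssim1+N(\mathbf F,\eta/4)$, so it suffices that $\mathbf F\in\mathcal A^s$. For $s<s^*$ this follows from $\mathbf U\in\mathcal A^s$, since $\mathbf L$ is then bounded on $\mathcal A^s$ [5]. For larger $s$ it is a condition on the data.

(b) Suppose that $F$ has the form (3.1.1) with $j=0$ and with densities in $C^{\rho'}(\overline\square)$, $\rho'\le r+1$, for which point values and norm bounds are available. Interpolating the densities on level $\ell$ gives $F_\ell\in W_\ell$ with $\|F-F_\ell\|_{H'}\lesssim2^{-\rho'\ell}$. By Theorem 3.3(i), the vector $(F_\ell(\phi_\mu))_\mu$ is supported on levels below $\ell+2k$. It is obtained in $O(2^{d\ell})$ operations by applying the matrix $\mathbf S^T$ from the proof of Proposition 3.4 to the cellwise integrals. Hence $D(\eta)\lesssim1+\eta^{-d/\rho'}$, and no preprocessing of the data is needed when $s\le\rho'/d$.

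**Remark 5.3 (nonlocal terms).** The lifting does not use the invertibility of (2.1.2). Suppose that the system matrix is the sum of a part of type (P) and an $s^*$-compressible part. Since $\boldsymbol\Pi$ is sparse, the lifted matrix is again $s^*$-compressible, regardless of the original compressibility of the differential part.

### 5.2. General Compressible Matrices

Theorem 5.1 uses more about the operator than compressibility. The next result shows that some such information is necessary.

**Proposition 5.4.** *Let $0<s^*<s$. For each sufficiently large $N$ there is a finite family of finite saddle point systems, with a common right-hand side, that has the following properties.*

*(i) The quantities $\|\mathbf L\|$, $\|\mathbf L^{-1}\|$, $|\mathbf U|_s$ and the constants of $s^*$-compressibility are bounded uniformly in $N$ and over the family.*

*(ii) Consider a deterministic algorithm that accesses $\mathbf L$ by reading single entries and reaches accuracy $\varepsilon=N^{-s}/2$ for every member. For some member it reads more than $\frac12N\lfloor N^{1-s^*/s}\rfloor$ entries.*

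*Thus no uniform bound $O(\varepsilon^{-1/s})$ holds for such algorithms.*

**Proof:** Put $N_1=\lfloor N^{1-s^*/s}\rfloor$. For a sign matrix $\mathbf E\in\{\pm1\}^{N\times N_1}$, set
$$\mathbf C=N^{-s^*-1/2}\mathbf E,\qquad\mathbf B=\begin{pmatrix}\mathbf{id}&\mathbf 0\\\mathbf C&\mathbf{id}\end{pmatrix},\qquad\mathbf L=\begin{pmatrix}\mathbf{id}&\mathbf B^T\\\mathbf B&\mathbf 0\end{pmatrix}.$$
The right-hand side is $(\mathbf 0,\mathbf 0,\mathbf g_1,\mathbf 0)$, where $\mathbf g_1=N_1^{-s-1/2}\mathbf 1\in\mathbb R^{N_1}$ and $\mathbf 1$ is the vector of ones.

By [21, Theorem 4.4.5], there is an absolute constant $C_0$ such that a uniformly random $\mathbf E$ satisfies $\|\mathbf E\|\le C_0\sqrt N$ with probability at least $1-2e^{-N}$. The family consists of the matrices $\mathbf E$ with this property.

For these, $\|\mathbf C\|\le C_0N^{-s^*}\le1/2$ when $N$ is large, so $\mathbf L$ and $\mathbf L^{-1}$ are uniformly bounded. Define $\mathbf L^{(j)}$ by dropping $\mathbf C$ when $2^j<N$, and put $\mathbf L^{(j)}=\mathbf L$ otherwise. This matrix has at most $3\cdot2^j$ nonzero entries per row and column, and $\|\mathbf L-\mathbf L^{(j)}\|\le C_02^{-js^*}$.

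The solution is
$$\mathbf U=(\mathbf g_1,\ \mathbf u_2,\ -\mathbf g_1+\mathbf C^T\mathbf u_2,\ -\mathbf u_2),\qquad\mathbf u_2=-\gamma\,\mathbf E\mathbf 1,\qquad\gamma=N^{-s^*-1/2}N_1^{-s-1/2}.$$
We have $N^{-2s}\le\gamma^2NN_1\le4^sN^{-2s}$, and hence $\|\mathbf u_2\|\lesssim N^{-s}$. The vector $\mathbf U$ has at most $4N$ entries and norm $O(N_1^{-s})$. It is approximated within $O(N^{-s})$ by a vector with $2N_1$ entries. Therefore $|\mathbf U|_s\lesssim1$, which proves (i).

Suppose that an algorithm as in (ii) reads at most $NN_1/2$ entries for each member. Run it on a uniformly random $\mathbf E$. If it would read more entries or fail to terminate, let its output be zero. Divide its approximation of $\mathbf u_2$ by $-\gamma$ and project the result onto $[-N_1,N_1]^N$. This gives an approximation $\mathbf y$ of $\mathbf E\mathbf 1$, and the projection does not increase the error.

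Conditionally on the entries read, the unread signs are independent and uniform. Summing the conditional variances of the row sums gives
$$\mathbb E\|\mathbf y-\mathbf E\mathbf 1\|^2\ge NN_1/2.$$
On the family the squared error is at most $\varepsilon^2/\gamma^2\le NN_1/4$. Outside the family it is at most $4NN_1^2$. The expectation is thus at most $NN_1/4+8NN_1^2e^{-N}$, which is a contradiction for large $N$. ∎

## 6. Applications to the Stokes Problem

### 6.1. The Continuous Problem

Let $d\ge2$, and consider
$$-\Delta u+\nabla p=f,\quad\operatorname{div}u=0\ \text{ in }\Omega,\qquad u|_{\partial\Omega}=0,\qquad\int_\Omega p=0.$$
We enforce the last condition by a scalar multiplier. Identifying $\mathbb R$ with the constant functions, put
$$X=H_0^1(\Omega)^d\times\mathbb R,\qquad M=L_2(\Omega),$$
$$a((u,\xi),(v,\xi'))=\int_\Omega\nabla u:\nabla v,\qquad b((v,\xi'),q)=\int_\Omega(\xi'-\operatorname{div}v)\,q.$$

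The divergence maps $H_0^1(\Omega)^d$ onto the $L_2$ functions of mean zero. Hence the constraint operator is onto $L_2(\Omega)$. On its kernel we have $\xi'=0$, so $a$ is elliptic there. The problem is therefore well posed, and its solution is the Stokes solution together with $\xi=0$.

The form is of differential type. Its coefficients are constant if the patches are affine images of the cube, as for the L-shaped domain in [7], and they are $C^\infty$ otherwise.

### 6.2. Wavelet Representation

Take the composite spline wavelets of [2, 8], as in [7], and regard the cells of their coarsest mesh as patches. For the component $\mathbb R$, take the single function $1$ on level zero.

These bases are local, which is (W1). For (W2), let $\mathcal P_i$ consist of the functions in $H^{t_i}(\square)$ that are tensor product polynomials of the given order on each of the $2^d$ children of $\square$.

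As for (W3), the wavelets are given in patch coordinates by level independent masks, which are translation invariant away from the patch boundaries. Attach the interface wavelets to an adjacent patch by a fixed rule. Apart from finitely many coarse cells, the type of a cell is then determined by its patch and, in each coordinate direction, by the nearer end face and the distance to it. This distance is measured in cell widths and can be truncated at a fixed bound. Hence there are finitely many types.

Theorem 5.1 and Remark 5.2(b) now give the following.

**Corollary 6.1.** *Consider the Stokes problem with these bases, of any order, under Assumptions A and f.*

*(i) If the patches are affine, then* **SOLVE** *reaches accuracy $\varepsilon$ in $O(\varepsilon^{-1/s})$ operations for every $s>0$ such that $\mathbf U\in\mathcal A^s$.*

*(ii) For smooth patches and any prescribed $\bar s<\infty$, the choice $\rho=d\bar s\le r+1$ gives the same conclusion for all $s\le\bar s$. If $f$ is patchwise smooth, Assumption f can be replaced here by point values of $f$ and a bound for its patchwise $C^\rho$ norm.*

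### 6.3. Compression Properties of the Original Representation

We finally show that this range cannot be reached by sharper compression estimates for $\mathbf L$ itself. Compare also the discussion of non-$C^1$ wavelets in one dimension in [11].

For a basis function with velocity part $v$ and pressure part $q$, put $\sigma=\nabla v-q\,\mathrm{Id}$. We say that it has a *normal jump* if the following holds: $\sigma$ is bounded; in some ball in $\Omega$ it is continuous from both sides up to a hyperplane through the centre, with normal $n$; and the two limits of $\sigma n$ at the centre differ. A spline pressure wavelet with a jump across a flat face is an example. So is a spline velocity wavelet with a kink.

**Proposition 6.2.** *Let the velocity wavelets satisfy (W1), and let the rescaled functions $2^{|\mu|}\psi_\mu$ form a Riesz basis of $L_2(\Omega)^d$, as in [7]. If some basis function has a normal jump, then the Stokes matrix $\mathbf L$ is not $s^*$-compressible for any $s^*>1/(2(d-1))$.*

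**Proof:** The velocity part of the corresponding column of $\mathbf L$ is
$$y_\mu=\int_\Omega\sigma:\nabla\psi_\mu.$$
It suffices to show that $\mathbf y\notin\mathcal A^s$ for $s>1/(2(d-1))$. Suppose the contrary.

By (W1) and the Cauchy–Schwarz inequality, $|y_\mu|\lesssim2^{-d|\mu|/2}$. Let $\mathbf y_j$ be the part of $\mathbf y$ on level $j$. Separating the $N$ largest entries of $\mathbf y$ from the others gives
$$\|\mathbf y_j\|\lesssim N^{1/2}2^{-dj/2}+N^{-s},\qquad N\ge1.$$
Choose $N=\lceil2^{dj/(2s+1)}\rceil$. Since $ds/(2s+1)>1/2$, we obtain $\|\mathbf y_j\|\lesssim2^{-\beta j}$ for some $\beta\in(1/2,1)$.

Use coordinates $(x_1,x')$ in which the hyperplane is $x_1=0$, and put
$$v_h(x)=\zeta_1(x_1/h)\,\zeta_2(x')\,e.$$
Here $\zeta_1\in C_0^\infty(-1,1)$ satisfies $\zeta_1(0)=1$, the vector $e$ is the jump of $\sigma n$ at the centre, and $\zeta_2\ge0$ is a nonzero smooth function supported sufficiently close to the centre. As $h\to0$, the tangential derivatives contribute $O(h)$, and so
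$$\int_\Omega\sigma:\nabla v_h\longrightarrow-\int\zeta_2\,[\sigma n]\cdot e\,dx'\ne0. \tag{6.3.1}$$

On the other hand, $\|v_h\|_{H^1}\lesssim h^{-1/2}$ and $\|v_h\|_{L_2}\lesssim h^{1/2}$. By the two Riesz properties, the coefficients of $v_h$ on level $j$ have norm at most a constant times $\min\{h^{-1/2},2^jh^{1/2}\}$. Therefore
$$\Big|\int_\Omega\sigma:\nabla v_h\Big|\lesssim\sum_{j\ge0}2^{-\beta j}\min\{h^{-1/2},2^jh^{1/2}\}\lesssim h^{\beta-1/2}\longrightarrow0.$$
This contradicts (6.3.1). ∎

**Remark 6.3.** The pressure bases in [7, Remark 5.1] are defined patch by patch. The indicator function of a patch is a finite combination of their elements, so on the L-shaped domain one of these elements has a normal jump. Thus $s^*\le1/2$ there, for every velocity order $m$. In particular, the value $(m-3/2)/d$ stated in [7, Theorem 5.5] cannot hold for these bases when $m\ge3$. The case responsible, a coarse pressure wavelet against fine velocity wavelets, is not written out in that proof.

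With pressure order $m-1$, smooth solutions have the rate $(m-1)/2$. By the regularity results in [7, Section 5.4], the corner singularities do not lower this rate. For these bases, theorems that rest on the compressibility of $\mathbf L$ cover at most $s<1/2$, whereas Corollary 6.1 covers every rate.

**Remark 6.4.** Proposition 6.2 also shows what the lifting gives up. On affine patches $\mathbf K$ is sparse, while $\Phi$ spans the same spaces $S_j$ as $\Psi$. In the situation of Remark 6.3, the rescaled lifted velocity wavelets therefore cannot form a Riesz basis of $L_2(\Omega)^d$. The scheme uses only their stability in $H_0^1(\Omega)^d$.
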